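# Optimal Accuracy for Nonsmooth Convex Programs from a Moreau–Yosida Regularization of Fixed Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient methods for nonsmooth convex programs use approximate values and gradients of the Moreau–Yosida regularization, and their theory sends the tolerance of the proximal subproblem to zero. We ask what the function values are worth when the tolerance stays at $\varepsilon$ and the errors may depend on all earlier queries. Let the objective be convex on $\mathbb R^n$ with a minimizer of norm at most $R$, let $\lambda$ be the regularization parameter, and suppose $K=R/\sqrt{\lambda\varepsilon}\ge1$. (i) From gradients alone, the best attainable error has order $K\varepsilon$. (ii) With function values and $N\ge(2nK)^C$ calls, $C$ an absolute constant, the best error of a randomized method is $\varepsilon\min\{K,1+n/\log N\}$, up to constant factors and an additive $\varepsilon$. The upper bound is nonconstructive. (iii) An explicit randomized algorithm reaches error $O(n\sqrt{\log 2n}\,\varepsilon)$ with $n^3$ calls, up to logarithmic factors. It also applies to unconstrained Lipschitz convex functions with perturbed values. There it replaces the $n^{4.5}$ calls of simulated annealing by $n^3$ and admits history-dependent errors, at the cost of a factor $\sqrt{\log 2n}$ in accuracy.

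**Key Words.** Nonsmooth convex optimization; Moreau–Yosida regularization; Inexact oracle; Function value information; Lower bound.

**MSC subject classifications.** 90C25, 90C56, 68Q25.

## 1. Introduction

This paper concerns the program

$$(P)\qquad \min_{x\in\mathbb R^n}f(x),$$

where $f:\mathbb R^n\to\mathbb R$ is convex, need not be differentiable, and has a minimizer $x^*$ with $\|x^*\|\le R$. One way to treat (P) is to apply a smooth method to the Moreau–Yosida regularization $F$ of $f$. An inner solver handles the proximal subproblem to a tolerance $\varepsilon$. It supplies an approximate value $F^\alpha$ and an approximate gradient $g^\alpha$, with errors at most $\varepsilon$ and $\sqrt{2\varepsilon/\lambda}$ [6].

Yuan, Wei and Li [18] built a three-term Polak–Ribière–Polyak method on this information, and they single out its use of function values as a distinguishing feature. The values enter the direction through $y_k^*=y_k+\gamma_k^*s_k$, where $y_k$ is a difference of gradients and the step $s_k$ is a multiple of the direction $d_k$. However, for every vector $g$,

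$$(g^Ty_k^*)d_k-(g^Td_k)y_k^*=(g^Ty_k)d_k-(g^Td_k)y_k .$$

So the correction drops out of the numerator of [18, (3.8)] and survives only in a scalar safeguard. Yet $F^\alpha$ is the more accurate of the two pieces of information. This suggests the following question.

*If the inner solver cannot go below the tolerance $\varepsilon$, how accurately can (P) be solved, and how much of that accuracy is owed to the function values?*

The closest earlier work concerns approximately convex functions. Belloni, Liang, Narayanan and Rakhlin [2] consider one fixed function within $\varepsilon$ of a convex function. They minimize it over a convex body to accuracy $O(n\varepsilon)$ by simulated annealing, with $n^{4.5}$ evaluations up to logarithms. Li and Risteski [11] showed that the factor $n$ is necessary up to logarithms, and [13] gives lower bounds with explicit dependence on the number of evaluations.

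These results do not answer our question, for two reasons. First, an inner solver reveals more than a perturbed value: it gives an approximate gradient and an *exact* value of $f$. Hence the lower bounds do not apply. Second, inner solvers are usually warm-started, so their errors depend on earlier queries. There is then no fixed perturbed function, and the Markov chain analysis of [2] does not apply. Gradient estimates obtained by smoothing do tolerate such errors [19, Proposition 47], but for Lipschitz convex functions the resulting accuracy deteriorates as $R$ grows. We know of no earlier guarantee near $n\varepsilon$ for history-dependent errors.

Put $K=R/\sqrt{\lambda\varepsilon}$ and assume $K\ge1$. We prove three results.

(i) Without function values, the attainable error has order $K\varepsilon$. This is elementary (Proposition 2.1).

(ii) An explicit randomized method reaches error $O(n\sqrt{\log2n}\,\varepsilon)$ with probability $1-\delta$, for every inner solver. It uses $O(n^3\log^{10}(2nK/\delta))$ calls (Theorem 4.1 and Corollary 4.1).

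(iii) With $N\ge(2nK)^C$ calls, the optimal randomized error is $\varepsilon\min\{K,1+n/\log N\}$, up to constant factors and an additive $\varepsilon$ (Theorem 6.2).

Section 2 describes the model. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 shows how further calls improve the accuracy. Section 6 proves the matching lower bound, and Section 7 concludes. Norms are Euclidean, logarithms are natural, and $O(\cdot)$ hides absolute constants.

## 2. Elements of the inexact regularization

Let
$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},$$
and let $p(x)$ be the minimizer. The function $F$ is convex, $F\le f$, and $\min F=f^*:=\min f$. At a query $x$, the inner solver returns any vector $p^\alpha$ such that

$$F^\alpha:=f(p^\alpha)+\frac1{2\lambda}\|p^\alpha-x\|^2\le F(x)+\varepsilon. \tag{2.1}$$

The method receives $F^\alpha$ and $g^\alpha=(x-p^\alpha)/\lambda$, or equivalently $p^\alpha$ and $f(p^\alpha)$. By [6],

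$$F(x)\le F^\alpha\le F(x)+\varepsilon,\qquad \|p^\alpha-p(x)\|\le\sqrt{2\lambda\varepsilon}. \tag{2.2}$$

The choice of $p^\alpha$ may depend on $f$, on all queries made so far, and on the solver's own random bits. These bits are independent of those of the method. The method knows $n,\lambda,\varepsilon$ and $R$, and all rules are measurable.

Replacing $f$ by $f(\sqrt{\lambda\varepsilon}\,\cdot)/\varepsilon$, **we take $\lambda=\varepsilon=1$ and $R=K\ge1$ in all proofs.** Since $f(p^\alpha)\le F(x)+1$, one extra call turns a bound on $F$ into a bound on $f$.

Part (i) of the next proposition is a standard estimate for inexact proximal steps (compare [16]).

**Proposition 2.1.** *(i) A method that ignores $F^\alpha$ attains $f(\hat x)-f^*\le6K\varepsilon$ with $\lceil K\rceil+1$ calls.*

*(ii) For every method that ignores $F^\alpha$, with any number of calls, some $f$ and solver force $f(\hat x)-f^*\ge K\varepsilon$ with probability at least $1/2$.*

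*Proof.* (i) Let $x_0=0$, and let $x_{k+1}$ be the projection of the answer $p^\alpha$ at $x_k$ onto the ball of radius $K$. Strong convexity of the subproblem gives
$$\|p(x_k)-x^*\|^2\le\|x_k-x^*\|^2-2(F(x_k)-f^*).$$
Since $\|x_k-x^*\|\le2K$, (2.2) yields
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2(F(x_k)-f^*)+8K.$$
So the mean of the first $\lceil K\rceil$ iterates has $F\le f^*+4.5K$. One more call finishes the proof.

(ii) Let $f_\pm(z)=\|z\mp K\mathbf e_1\|$. These functions are 1-Lipschitz, so $p^\alpha=x$ satisfies (2.1). With this solver $g^\alpha\equiv0$ for both functions, and the output has the same law in both cases. Finally, $f_++f_-\ge2K$. $\square$

In the same example, a method whose steps lie in the span of the vectors $g^\alpha$ never leaves the origin, whatever it does with $F^\alpha$. This covers the conjugate gradient directions of [18]. To profit from function values, a method must explore other directions.

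Our upper bounds use only the following properties.

**Assumption A.** The function $\Phi:\mathbb R^n\to\mathbb R$ is convex. It attains its minimum $\Phi^*$ at a point $x^*$ with $\|x^*\|\le K$, where $K\ge1$, and
$$\Phi(x)-\Phi^*\le(1+\|x-x^*\|)^2\quad\text{for all }x.$$
A query at $x$ returns a number in $[\Phi(x),\Phi(x)+1]$, which may depend on the history as described above.

Assumption A holds for $\Phi=F$ with the answers $F^\alpha$, because $F(x)\le f^*+\frac12\|x-x^*\|^2$.

Below, $X$ denotes a standard Gaussian vector. We use the following facts from [3]. If $h$ is $a$-Lipschitz, then $\operatorname{Var}h(X)\le a^2$, and each tail of $h(X)-\mathbb Eh(X)$ at level $t$ has probability at most $e^{-t^2/(2a^2)}$.

## 3. A Function Value Method for the Nonsmooth Problem

The method combines two known devices. The first is the radial transform of Renegar [14] (see also [7]); a related reduction is used for membership oracles in [10]. The second is an update of the mean and covariance of a Gaussian distribution from function values, as in natural evolution strategies [17]. Lattimore and György [9] and Fokkema et al. [5] analyzed such updates for bounded convex losses with mean-zero noise, and our potential function is modelled on theirs.

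The new point is that the radial transform is subadditive and has a Lipschitz constant comparable to its Gaussian mean. This gives a descent inequality that is free of the scale of $\Phi$ and survives systematic errors.

Fix $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_0$. Put

$$L=\sqrt{2\log(20000n)},\qquad D=20000\,nL,\qquad \kappa=\frac1{25DL},\qquad \tau=\frac1{20n},$$

$$\Lambda=1200D,\qquad \theta=\frac3\Lambda,\qquad \ell=\lceil C_0\log(2nK/\delta)\rceil,\qquad \eta=\frac1{n\ell^5},\qquad T=n^3\ell^8 .$$

### The radial transform

Let $\mu\in\mathbb R^n$, let $A$ be an invertible matrix, and let $b$ be an answer at $\mu$. Put $\psi(y)=\Phi(\mu+Ay)-b$, so that $-1\le\psi(0)\le0$. The closed convex set
$$\mathcal C=\{(y,t):\psi(y)\le\Lambda(1+t)\}$$
has the origin in its interior. Let $\gamma$ be its gauge. For $s>0$,

$$\gamma(y,-1)\le s\iff\psi(y/s)\le\Lambda(1-1/s). \tag{3.1}$$

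Define
$$r(y)=\max\{1/2,\gamma(y,-1)\},\qquad \bar r=\mathbb Er(X).$$

**Evaluation of $r(y)$.** Call $s$ *accepted* if the answer at $\mu+Ay/s$ is at most $b+\Lambda(1-1/s)$, and *rejected* otherwise. Let $s_j=\frac12(1+1/\Lambda)^j$ and $J=\lceil3T\Lambda\rceil$.

If $s_0$ is accepted, return $s_0$. Otherwise test $s_J$, and declare failure if it is rejected. In the remaining case, bisect on $j$ until a rejected $s_{j-1}$ and an accepted $s_j$ are found, and return $s_j$. The returned value is denoted by $\tilde r(y)$.

### The algorithm

**Algorithm 1.** Gaussian Radial Algorithm.

Step 0. Set $\mu_0=0$, $A_0=KI$ and $k=0$.

Step 1. Obtain an answer $b_k$ at $\mu_k$. Let $r_k$ be the transform defined by $(\mu_k,A_k,b_k)$. If an evaluation in Step 2 or Step 3 fails, go to Step 5.

Step 2. Evaluate $\tilde r_k$ at $\ell$ independent standard Gaussian vectors, and let $\hat r_k$ be the average.

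Step 3. Draw a new standard Gaussian vector $X_k$, and put $W_k=\tilde r_k(X_k)/\hat r_k$. If $\eta\kappa(W_k+\tau)>1/2$, go to Step 5.

Step 4. Put
$$M_k=I+\eta\kappa\big(W_k(X_kX_k^T-I)-\tau I\big),\qquad \mu_{k+1}=\mu_k-\eta W_kA_kX_k,\qquad A_{k+1}=A_kM_k^{-1/2}.$$
Increase $k$ by one. If $k<T$, return to Step 1.

Step 5. Output the queried center $\mu_k$ with the smallest $b_k$.

**Remark i.** The matrix $M_k$ is a multiple of $I$ plus a matrix of rank one, and $M_k\succeq I/2$. Hence the method needs $O(n^2)$ operations per call in real arithmetic.

**Lemma 3.1.** *Under Assumption A, the following statements hold.*

*(i) $r$ is convex and subadditive, and $r(ty)\le t\,r(y)$ for $t\ge1$.*

*(ii) $r$ is $3\bar r$-Lipschitz.*

*(iii) If $\psi(y)\le-\Lambda$, then $r(y/2)\le0.6\,\bar r$.*

*(iv) $r(y)\le1+(\Phi(\mu+Ay)-\Phi^*)/\Lambda$.*

*(v) An evaluation takes $O(\ell)$ calls and does not fail if $r(y)\le4^{T-1}$. Any returned value satisfies $r(y)\le\tilde r(y)\le(1+\theta)r(y)$.*

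*Proof.* (i) The gauge is sublinear and $\gamma(0,1)=0$, so $\gamma(y,t)$ is nonincreasing in $t$. Therefore
$$\gamma(x+y,-1)\le\gamma(x+y,-2)\le\gamma(x,-1)+\gamma(y,-1),$$
and $\gamma(ty,-1)\le\gamma(ty,-t)=t\gamma(y,-1)$ for $t\ge1$. Taking the maximum with $1/2$ preserves these inequalities and convexity.

(ii) We have $r(y+u)\le r(y)+\gamma(u,0)$. Given a unit vector $u$, choose $a$ with $a^Tu=\gamma(u,0)$ and $a^Tx\le\gamma(x,0)$ for all $x$. Then
$$\bar r\ge\mathbb E\gamma(X,0)\ge\mathbb E(a^TX)_+=\frac{\|a\|}{\sqrt{2\pi}}\ge\frac{\gamma(u,0)}3 .$$

(iii) Taking $s=1/2$ in (3.1) gives $r(y/2)=1/2$. By Jensen's inequality and (3.1), $\bar r\ge r(0)\ge\Lambda/(\Lambda+1)\ge5/6$.

(iv) Put $\Delta=\Phi(\mu+Ay)-\Phi^*$ and $s=1+\Delta/\Lambda$. Convexity gives $\psi(y/s)\le\psi(y)/s\le\Delta/s=\Lambda(1-1/s)$. Now use (3.1).

(v) By (3.1), an accepted $s$ satisfies $s\ge\gamma(y,-1)$. Conversely, suppose that $\gamma(y,-1)\le s':=(1-1/\Lambda)s$. The convex function $(y,t)\mapsto\psi(y)-\Lambda(1+t)$ is at most $0$ at $(y,-1)/s'$ and at most $-\Lambda$ at the origin. Hence it is at most $-1$ at $(y,-1)/s$, and $s$ is accepted whatever the error is.

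If $s_0$ is accepted, then $\tilde r=r=1/2$. For any other returned value we obtain
$$r\le\tilde r\le\frac{1+1/\Lambda}{1-1/\Lambda}\,r\le(1+\theta)r.$$
Finally, $(1-1/\Lambda)s_J\ge8^T/4\ge4^{T-1}$, and $\log J=O(\ell)$. $\square$

The next lemma plays the role of a sufficient descent condition. It says that a good point $y$ can move away from the center only if the covariance shrinks.

**Lemma 3.2. (Descent Property)** *Let $w$ be a positive multiple of $r$, and put*
$$\omega=\mathbb Ew(X),\qquad \bar g=\mathbb E[w(X)X],\qquad H=\mathbb E[w(X)(XX^T-I)].$$
*Then $\operatorname{tr}H\le\omega$. If $\psi(y)\le-\Lambda$ and $\|y\|\le D$, then*

$$\bar g^Ty+\frac\kappa2y^THy\le1.6\operatorname{tr}H-0.35\,\omega. \tag{3.2}$$

*Proof.* Differentiating the Gaussian density shows that $t\mapsto\mathbb Ew(tX)$ has derivative $\operatorname{tr}H$ at $t=1$. Lemma 3.1(i) then gives $\operatorname{tr}H\le\omega$.

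Put $u=y/2$, so that $w(u)\le0.6\omega$ by Lemma 3.1(iii). The function $t\mapsto\mathbb Ew((1-t)X+tu)$ is convex on $[0,1]$, and its derivative at $0$ is $\bar g^Tu-\operatorname{tr}H$. Hence

$$\bar g^Tu\le\operatorname{tr}H-0.4\,\omega. \tag{3.3}$$

The function $G(x)=\mathbb Ew(X+x)$ is smooth and convex, with $\nabla G(0)=\bar g$ and $\nabla^2G(0)=H$. Put $c=G(u)-G(0)-\bar g^Tu$. Subadditivity gives $G(u)-G(0)\le w(u)$, so

$$\bar g^Tu+c\le0.6\,\omega. \tag{3.4}$$

We now bound $c$ from below. Write $u=\|u\|v$ with $\|v\|=1$, and let $\varphi$ be the standard normal density. Averaging $w$ over the Gaussian coordinates orthogonal to $v$ gives a convex $3\omega$-Lipschitz function of one variable. Its second derivative is a positive measure $\nu$ of mass at most $6\omega$, and
$$\frac{d^2}{dt^2}G(tv)=\int\varphi(s-t)\,\nu(ds).$$
For $|s|\le L$ and $0\le t\le1/L$, we have $\varphi(s-t)\ge e^{-3/2}\varphi(s)\ge\varphi(s)/5$. So on $[0,1/L]$ the second derivative is at least
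$$a:=\tfrac15\big(v^THv-6\omega\varphi(L)\big)_+ ,$$
and it is nonnegative elsewhere. Since $\|u\|\le D/2$ and $D\varphi(L)/L\le0.4$,
$$c\ge a\min\Big\{\frac{\|u\|^2}2,\frac{\|u\|}{2L}\Big\}\ge\frac{a\|u\|^2}{DL}\ge\frac{y^THy}{20DL}-0.12\,\omega.$$
Adding $1.6$ times (3.3) to $0.4$ times (3.4) proves (3.2). $\square$

## 4. Convergence Analysis

**Theorem 4.1.** *Suppose that Assumption A holds. Algorithm 1 makes $O(n^3\log^{10}(2nK/\delta))$ calls. With probability at least $1-\delta$, its output $\hat\mu$ satisfies*
$$\Phi(\hat\mu)-\Phi^*\le\Lambda+4=O\big(n\sqrt{\log2n}\big).$$

*Proof.* There are at most $T$ iterations, each with $O(\ell^2)$ calls, which gives the count. It suffices to show that some $b_k$ is smaller than $\Phi^*+\Lambda+4$.

In the rest of the proof, implied constants do not depend on $C_0$. Thus any term $O(\ell^{-1})$ is as small as we wish once $C_0$ is large. Note that $\kappa n\le1$, $\kappa D\le1$, $L^2=O(\ell)$ and $\log(DK)=O(\ell)$.

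Call the $2n$ points $z=x^*\pm\mathbf e_i$ *targets*. They satisfy $\Phi(z)\le\Phi^*+4$. For each target, put
$$y_k=A_k^{-1}(z-\mu_k),\qquad V_k=\tfrac12\|y_k\|^2 .$$
Then $V_0\le2$ and $y_{k+1}=M_k^{1/2}(y_k+\eta W_kX_k)$.

*Part 1: typical samples.* Let $\mathcal F_k$ contain everything up to the end of Step 2 of iteration $k$. Put $w_k=r_k/\hat r_k$, and define $\omega_k$ and $H_k$ as in Lemma 3.2.

By Lemma 3.1(ii) and Gaussian concentration, the following holds except with probability $2e^{-\ell/288}+2n\ell e^{-\ell/2}$:

(a) the vectors of Step 2 have squared norm at most $n\ell$, and the average of $r_k$ over them is within $\bar r_k/4$ of $\bar r_k$.

If (a) holds and Step 2 is completed, then $\omega_k\in[1/2,2]$ by Lemma 3.1(v). Given $\mathcal F_k$, the following event $\mathcal G_k$ fails with probability at most $7ne^{-\ell/2}$:

(b) $r_k(X_k)\le4\sqrt\ell\,\bar r_k$, $\ \|X_k\|^2\le n\ell$, and $|X_k^Ty_k|\le\sqrt\ell\,\|y_k\|$ for every target.

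*Part 2: one iteration.* Call iteration $k$ *regular* if it reaches Step 3, $\omega_k\in[1/2,2]$, $b_k\ge\Phi^*+\Lambda+4$, and $\|y_k\|\le D$ for every target. This property is determined by $\mathcal F_k$, and it allows us to apply (3.2) to every $y_k$.

Consider a regular iteration in which $\mathcal G_k$ holds and the evaluation succeeds. Drop the index $k$, and write $w=w_k(X_k)$ and $B=M-I$. Then $w\le W\le(1+\theta)w=O(\sqrt\ell)$. The Frobenius norm of $B$ is $O(\eta\kappa n\ell^{3/2})\le1/2$, and the test in Step 3 does not stop the method. Put
$$Q=X^Ty+\frac\kappa2\big((X^Ty)^2-\|y\|^2\big),\qquad S=\|X\|^2-n .$$
Expanding the square gives
$$V_{k+1}-V_k=\eta(WQ-\kappa\tau V_k)+\eta W\,X^TBy+\tfrac12\eta^2W^2X^TMX .$$
Here $X^TBy=\eta\kappa\big(W(\|X\|^2-1)-\tau\big)X^Ty=O(\eta n\ell^2)$, so the last two terms are $O(\eta^2n\ell^{5/2})$. Also,
$$\kappa^{-1}\log\det M\ge\kappa^{-1}\big(\operatorname{tr}B-\|B\|_F^2\big)=\eta(WS-0.05)-O(\eta^2n\ell^3).$$
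Both remainders are at most $0.01\eta$ in absolute value. Moreover,
$$WQ\le\xi:=wQ+\theta w|Q|,\qquad WS\ge\chi:=wS-\theta w|S| .$$
Given $\mathcal F_k$, the variables $\xi$ and $\chi$ depend on $X$ alone. This removes the influence of the solver from the iteration.

Now take expectations over an unrestricted Gaussian $X$, given $\mathcal F_k$. We have $\mathbb Ew^2\le10\omega^2$, $\mathbb EQ^2\le1.01D^2$ and $\mathbb ES^2=2n$. Since $\theta=1/(400D)$, the Cauchy–Schwarz inequality and (3.2) give
$$\mathbb E\xi\le1.6\operatorname{tr}H-0.34\,\omega,\qquad \mathbb E\chi\ge\operatorname{tr}H-0.01\,\omega .$$
Both variables have second moment $O(D^2)$. So multiplying them by $1_{\mathcal G_k}$ changes their means by $O(D\sqrt n\,e^{-\ell/4})\le0.01$. The products are bounded in absolute value by some $\Gamma=O(D\ell^{3/2})$.

Let $u_k$ (one for each target) and $u_k'$ be $\xi1_{\mathcal G_k}$ and $\chi1_{\mathcal G_k}$ minus their conditional means. Set them to zero if iteration $k$ is not regular. In the iterations considered above, we have proved

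$$V_{k+1}-V_k\le\eta\big(1.6\operatorname{tr}H_k-0.34\,\omega_k+0.02-\kappa\tau V_k+u_k\big), \tag{4.1}$$

$$\kappa^{-1}\log\det M_k\ge\eta\big(\operatorname{tr}H_k-0.01\,\omega_k-0.07+u_k'\big). \tag{4.2}$$

The $u_k$ and $u_k'$ are martingale differences bounded by $2\Gamma$. By Azuma's inequality, the following holds except with probability $2(2n+1)T^2e^{-\ell/2}$:

(c) in each of the $2n+1$ sequences, every sum of $j$ consecutive terms has absolute value at most $2\Gamma\sqrt{j\ell}$.

For large $C_0$, with probability at least $1-\delta$, (c) holds and (a) and (b) hold for all samples drawn. Assume this. Suppose also, for a contradiction, that every $b_k$ obtained is at least $\Phi^*+\Lambda+4$.

*Part 3: the targets stay close.* We show by induction that the method does not stop early and that $V_k\le D^2/2$ for all $k\le T$ and all targets. Suppose this is true up to an index $k<T$.

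We have $\|A_k\|\le K2^{k/2}$. Since $x^*$ is the midpoint of two targets, $\|\mu_k-x^*\|\le D\|A_k\|$. By Lemma 3.1(iv) and Assumption A, every sample of iteration $k$ satisfies
$$r_k\le1+\big(1+K2^{T/2}(D+\sqrt{n\ell})\big)^2\le4^{T-1}.$$
So no evaluation fails, and the iteration is regular and is completed.

Because $\operatorname{tr}H_k\le\omega_k\le2$, the first three terms in the bracket of (4.1) sum to less than $3$. Also, $\kappa\tau V_k\ge5$ whenever $V_k\ge D^2/8$. Let $i\le k$ be the last index with $V_i\le D^2/8$, and put $j=k+1-i$. By (4.1) and (c),
$$V_{k+1}-V_i\le\eta\big(5-2j+2\Gamma\sqrt{j\ell}\big)\le\eta\big(5+\Gamma^2\ell/2\big)=O(D^2/\ell)\le\tfrac38D^2 .$$
This completes the induction.

*Part 4: the volume cannot shrink forever.* Fix a target. Subtract $1.6$ times (4.2) from (4.1), use $\omega_k\ge1/2$, and sum over $k$. With (c), this gives

$$V_T-V_0-\frac{1.6}\kappa\sum_{k<T}\log\det M_k\le\eta\big(-0.03\,T+6\Gamma\sqrt{T\ell}\big)\le-0.02\,n^2\ell^3. \tag{4.3}$$

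Let $P=(A_TA_T^T)^{-1}$. Applying $\|y_T\|\le D$ to the two targets $x^*\pm\mathbf e_i$ gives $P_{ii}\le D^2$. By Hadamard's inequality,
$$\prod_{k<T}\det M_k=K^{2n}\det P\le(DK)^{2n}.$$
So the left side of (4.3) is at least $-2-3.2\,n\kappa^{-1}\log(DK)=-O(n^2\ell^2)$. This contradicts (4.3) for large $C_0$. $\square$

**Corollary 4.1.** *In each of the following settings, error $O(n\sqrt{\log2n}\,\varepsilon)$ is attained with probability at least $1-\delta$ in $O(n^3\log^{10}(2nK/\delta))$ calls, even if the errors depend on the history.*

*(i) Problem (P) with the oracle (2.1), where $K=R/\sqrt{\lambda\varepsilon}\ge1$.*

*(ii) Minimization of a convex $G_0$-Lipschitz function on $\mathbb R^n$ with a minimizer of norm at most $R$, from values with absolute error at most $\varepsilon$, where $K=G_0R/\varepsilon\ge1$.*

*Proof.* For (i), apply Theorem 4.1 to $F$ and make one extra call. For (ii), add $\varepsilon$ to each answer. Then measure values in units of $2\varepsilon$ and lengths in units of $2\varepsilon/G_0$, so that Assumption A holds. $\square$

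## 5. More Accuracy from More Calls

We now remove the factor $\sqrt{\log2n}$ and gain a further logarithm of the number of calls. For a fixed perturbation, such a gain is suggested by the mixing bound in [2, Theorem 4]. For history-dependent errors we instead use the minimax and information arguments developed for bandit problems [4, 8, 15].

Let $\Omega$ be the ball of radius $K$ about the origin. Under Assumption A, $\Phi-\Phi^*$ is at most $9K^2$ on $\Omega$ and at most $16K^2$ on $2\Omega$. Hence $\Phi$ is $16K$-Lipschitz on $\Omega$.

**Lemma 5.1.** *Let $m\ge1$ and $E=2n/m+22$. Let $h_0,h_1$ be convex and $16K$-Lipschitz on $\Omega$, and let $\pi$ be the probability measure on $\Omega$ with density proportional to $e^{-mh_0}$. If $h_1(z)\le\min_\Omega h_0-E$ for some $z\in\Omega$, then*
$$\pi\{|h_1-h_0|>5\}\ge\frac{e^{-12m}}{36K^2}.$$

*Proof.* Let $\mathcal B=\{|h_1-h_0|>5\}$ and $q=\lceil16K^2\rceil$. For $0\le j\le q$, put $t_j=j/(2q)$ and $Y_j(x)=(1-t_j)x+t_jz$. Each of $h_0,h_1$ changes by at most $1$ from $Y_{j-1}(x)$ to $Y_j(x)$. If $x\notin\mathcal B$, convexity gives

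$$h_1(Y_j(x))\le h_0(x)+5-t_jE. \tag{5.1}$$

If $h_0(Y_j(x))\le h_0(x)+a$ on a set $U$, a change of variables gives

$$\pi(U)\le(1-t_j)^{-n}e^{ma}\pi(Y_j(U))\le e^{2nt_j+ma}\pi(Y_j(U)). \tag{5.2}$$

Let $U_j$ be the set of $x$ for which $j$ is the first index with $Y_j(x)\in\mathcal B$. Then $U_0=\mathcal B$. For $j\ge1$ and $x\in U_j$, we have $|h_1-h_0|\le7$ at $Y_j(x)$. By (5.1), we may take $a=12-t_jE$ in (5.2). Since $mE\ge2n$, we get $\pi(U_j)\le e^{12m}\pi(\mathcal B)$.

On the set $U$ of remaining points, we may take $j=q$ and $a=10-E/2$. This gives $\pi(U)\le e^{-m}\le1/2$. Therefore $(q+1)e^{12m}\pi(\mathcal B)\ge1/2$, and $q+1\le18K^2$. $\square$

**Theorem 5.1.** *For all $n$, $K\ge1$ and $m\ge1$, there is a randomized method with $O(nK^{11}e^{12m})$ calls whose output satisfies*
$$\mathbb E\,\Phi(\hat x)-\Phi^*\le2n/m+26$$
*whenever Assumption A holds.*

*Proof.* Query the origin. Subtract this first answer from $\Phi$ and from all later answers, and round the latter down to integers. Now $|\Phi|\le10K^2$ on $\Omega$, and every answer at a point of $\Omega$ is an integer within $1$ of the true value.

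Restrict queries and outputs to a $1/(16K)$-net $Z\subset\Omega$ with $|Z|\le(33K^2)^n$. An *instance* is such a function together with a deterministic answering rule. Random solvers are mixtures of deterministic ones, so it suffices to treat instances.

First fix a finitely supported prior on instances. Let $\zeta$ minimize $\Phi$ on $Z$, with a fixed rule for ties, so that $\Phi(\zeta)\le\Phi^*+1$. Given the history so far, let $\bar\Phi$ be the conditional mean of $\Phi$. Let $\Phi_z$ be the conditional mean given also $\zeta=z$. These functions are convex and $16K$-Lipschitz on $\Omega$. In the next two paragraphs, probabilities and expectations are conditional on the history.

If $\min_Z\bar\Phi-\mathbb E\Phi(\zeta)\le E+2$, stop and output a minimizer of $\bar\Phi$ on $Z$. The expected error is then at most $E+3$. Otherwise, the variable $\min_\Omega\bar\Phi-\Phi_\zeta(\zeta)$ has mean greater than $E+1$ and is at most $20K^2$. So it is at least $E$ with probability at least $1/(20K^2)$. Apply Lemma 5.1 with $h_0=\bar\Phi$, noting that $\pi$ does not depend on $\zeta$. By Fubini's theorem, some $x\in\Omega$ satisfies
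$$\mathbb P\big(|\Phi_\zeta(x)-\bar\Phi(x)|>5\big)\ge\frac{e^{-12m}}{720K^4}.$$

Query a nearest net point to $x$, and let $Y$ be the answer. Passing to the net costs at most $2$, and the errors cost at most $2$ more. So on the above event, $|\mathbb E[Y\mid\zeta]-\mathbb EY|>1$, whatever the answering rules are. Since $|Y|\le11K^2$, the two laws of $Y$ then have total variation distance at least $1/(22K^2)$. By Pinsker's inequality, the mutual information of $Y$ and $\zeta$ is at least
$$\iota=\frac{e^{-12m}}{2\cdot10^5K^8}.$$

By the chain rule for information, the expected number of queries is at most $\iota^{-1}\log|Z|$. Cut the procedure off after
$$N'=\big\lceil20K^2\iota^{-1}n\log(33K^2)\big\rceil=O(nK^{11}e^{12m})$$
queries. The cutoff is reached with probability at most $1/(20K^2)$, which adds at most $1$ to the expected error. Thus, for every finitely supported prior, some deterministic strategy with $N'$ queries has mean error at most $E+4$.

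There are finitely many such strategies. Associate with each instance the vector of their errors. The convex hull of these vectors misses the open orthant in which all coordinates exceed $E+4$. A separating hyperplane gives a probability distribution on the strategies whose expected error is at most $E+4$ on every instance. $\square$

## 6. Lower Bound and Optimal Accuracy

We hide a random direction from the method, following Li and Risteski [11] (see also [13]). The new difficulty is that the solver must disclose exact values of $f$. We let it answer only at points of a separated set, where the values of $f$ do not depend on the hidden direction.

**Theorem 6.1.** *Let $K\ge1$. For every randomized method with at most $N$ calls to the oracle (2.1), there are a convex $f$ with a minimizer of norm at most $R$ and a solver without memory such that, with probability at least $3/4$,*
$$f(\hat x)-f^*\ge\varepsilon\left(\min\Big\{\frac K8,\ \frac n{256\log(4N+4)}\Big\}-1\right).$$

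*Proof.* Put $\beta^2=2\log(4N+4)/n$ and $\rho=\min\{K,1/(16\beta^2)\}$. We must obtain an error of at least $\rho/8-1$, so we may assume $\rho>8$.

Let $Z\subset\mathbb R^n$ be a maximal set whose points are at mutual distances at least $1/2$. Enumerate it, and let $q(x)$ be its first point within $1/2$ of $x/2$. For a unit vector $v$, put
$$Z_v=\{p\in Z:v^Tp\le\beta\|p\|\},\qquad a_p(z)=\tfrac12\|p\|^2+(p-v/4)^T(z-p),$$
$$f_v(z)=\max\Big\{-\rho/8,\ \sup_{p\in Z_v}a_p(z)\Big\}.$$
We have
$$\tfrac12\|z\|^2-a_p(z)=\tfrac12\|z-p\|^2+\tfrac14v^T(z-p).$$
The right side is always at least $-1/32$, and it is nonnegative when $z\in Z$. Hence $f_v$ is finite and convex, and

$$f_v(p)=\tfrac12\|p\|^2,\qquad p-v/4\in\partial f_v(p)\qquad\text{for all }p\in Z_v. \tag{6.1}$$

For $p\in Z_v$,
$$a_p(\rho v)=-\tfrac12\|p\|^2+(\rho+\tfrac14)v^Tp-\frac\rho4\le\tfrac12(\rho+\tfrac14)^2\beta^2-\frac\rho4\le-\frac\rho8 .$$
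So $\rho v$ minimizes $f_v$, its norm is at most $K$, and $f_v^*=-\rho/8$.

Suppose that $p=q(x)\in Z_v$. By (6.1), the proximal subproblem at $x$ has the subgradient $2p-x-v/4$ at $p$, of norm at most $5/4$. The subproblem is 1-strongly convex, so $p$ solves it to within $25/32<1$. The solver returns $q(x)$ whenever $q(x)\in Z_v$, and the exact proximal point otherwise.

Run the method against the reference answers $\big(q(x),\frac12\|q(x)\|^2\big)$, which do not involve $v$. Let $x_1,\dots,x_N$ be its queries, and let $x_{N+1}=\hat x$. Now draw $v$ uniformly from the unit sphere. For fixed $p$, the spherical cap estimate [1, Lemma 2.2] gives
$$\mathbb P(v^Tp>\beta\|p\|)\le e^{-n\beta^2/2}=\frac1{4N+4}.$$
Hence all the points $q(x_i)$ lie in $Z_v$ with probability at least $3/4$. By averaging, the same holds for some fixed $v$.

On this event, the true run on $f_v$ coincides with the reference run. Moreover, $q(\hat x)$ satisfies (2.1) at $\hat x$ with $F^\alpha\ge0$. Therefore $f_v(\hat x)\ge F(\hat x)\ge-1$, and the error is at least $\rho/8-1$. $\square$

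Let $\mathcal E(n,K,N)$ be the infimum of the numbers $a\ge0$ with the following property. Some randomized method with at most $N$ calls attains $f(\hat x)-f^*\le a\varepsilon$ with probability at least $2/3$, for every $f$ as in (P) and every solver.

**Theorem 6.2. (Optimal Accuracy)** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $K\ge1$ and $N\ge(2nK)^C$,*
$$c\min\Big\{K,\ 1+\frac n{\log N}\Big\}\le1+\mathcal E(n,K,N)\le C\min\Big\{K,\ 1+\frac n{\log N}\Big\}.$$
*The same bounds hold if only solvers without memory are allowed.*

*Proof.* The lower bound follows from Theorem 6.1 and $\mathcal E\ge0$. Proposition 2.1(i) gives $\mathcal E\le6K$.

For the other upper bound, apply Theorem 5.1 to $F$ with $m=(\log N)/24$. If $C$ is large, then $m\ge1$, and the $O(nK^{11}\sqrt N)$ calls and one extra call fit within $N$. Markov's inequality gives $\mathcal E\le3(2n/m+26)+1$. $\square$

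## 7. Conclusion

At a fixed inner tolerance, and with $N\ge(2nK)^C$ calls, function values improve the order of the attainable error exactly when $R/\sqrt{\lambda\varepsilon}$ is large compared with $1+n/\log N$. In that range they remove the dependence of the error on the distance to the solution. Warm starts of the inner solver do not change the optimal order. Methods that move only in the span of the approximate gradients cannot obtain this gain.

The method that attains the exact order is nonconstructive. Algorithm 1 is explicit, but its error bound exceeds the lower bound by logarithmic factors when $K\ge n$. Its constants are large, we have not tested it numerically, and unlike [2] it treats only unconstrained problems. We do not know whether $n^3$ calls are necessary at this accuracy.
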